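# Readout overlaps measure the surface tension of decision boundaries in Bayesian one-hidden-layer ReLU networks with fixed input dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite Bayesian networks trained on one-hot labels, the readout vectors of similar classes are observed to be anticorrelated. We ask which property of the data this anticorrelation measures. We answer for one-hidden-layer ReLU networks in the proportional limit, at fixed positive temperature and fixed input dimension $m\ge2$. The inputs are independent with a continuous, compactly supported density, the labels are noiseless, and the class boundaries are piecewise smooth. We prove that, at width $N$, the Gram matrix of the readout vectors exceeds its prior mean by $N^{(m+2)/(m+3)}$ times a weighted graph Laplacian, up to lower-order terms. The weight joining two classes is proportional to the integral of a surface tension over their common boundary, and the same integrals give the log-evidence. The tension solves a one-dimensional variational problem and vanishes where the Gauss curvature does. When the curvature is nonzero almost everywhere, we also prove that kernel shape renormalization, evaluated with the ReLU kernel, gives the correct exponent and signs. However, it overestimates every nonzero edge weight, by a factor that diverges with the load.

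---

*Introduction—* An infinitely wide Bayesian network in the standard scaling treats its outputs as separate regression problems [1,2]. At finite width, training couples them through the shared hidden layer. This coupling can be studied in the proportional limit, where the number of examples $P$ and the width $N$ diverge at fixed load $\alpha=P/N$. There, kernel shape renormalization describes a network with $D$ outputs by a $D\times D$ order parameter $Q^*$. The theory was derived for linear networks [3], where it has a rigorous basis [4], and was extended heuristically to nonlinear ones [5,6].

Baglioni *et al.* [7] identified $Q^*$ with the normalized matrix of overlaps between readout vectors, and used it to quantify output-output correlations. On CIFAR10 they found markedly negative overlaps among cars, ships and trucks, and they argued that classes with shared features need anticorrelated readouts. This raises a question: *in what sense must two classes be similar for their readouts to anticorrelate?* The definition of $Q^*$ involves the whole $P\times P$ kernel matrix. It does not reveal which geometric property matters, or whether third classes intervene.

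Several approaches go beyond a renormalized kernel. Adaptive-kernel theories let the data tilt the law of each hidden unit [8–10], and Ref. [11] describes how units code for classes in the mean-field scaling. For a single output, Ref. [12] uses an approximate closure and replicas to describe units that condense at high load. A rigorous reduction to linear models is known for Bayes-optimal learning in high dimension [13]. To our knowledge, no earlier work expresses the readout overlaps through the geometry of the class boundaries.

Here we do so for ReLU networks with fixed input dimension, a regime that Ref. [7] leaves outside the range of its theory. For noiseless labels with piecewise smooth boundaries, we obtain (i) the leading asymptotics of the overlaps and of the evidence at every load, and (ii) a comparison with $Q^*$ when the boundaries are curved. The results concern the actual posterior and use no Gaussian equivalence. All proofs are in the Supplemental Material (SM).

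*Problem setting—* Let $x\in\mathbb R^m$ with $m\ge2$, and write $\tilde x=(x,1)$, so that hidden units have biases. The network is

$$f(x)=N^{-1/2}\,v\,\sigma(w\tilde x),\qquad \sigma(t)=\max(t,0),$$

where $w\in\mathbb R^{N\times(m+1)}$ and $v\in\mathbb R^{D\times N}$ have independent standard Gaussian entries under the prior. Other prior variances only change constants (SM, Sec. III). With $\mathcal L=\frac12\sum_{\mu=1}^P|y^\mu-f(x^\mu)|^2$ and $T=1/\beta>0$, the free energy, or negative log-evidence, is

$$F=-\log \mathbb E_{\rm prior}\,e^{-\beta\mathcal L}.$$

Brackets $\langle\cdot\rangle$ denote posterior averages, $v_a$ is row $a$ of $v$, and $\|\cdot\|$ is the Frobenius norm. We make two assumptions.

**(A1)** The inputs are independent, with a continuous density $\rho$ supported inside an open ball of radius $\eta_0\ge1$ about the origin.

**(A2)** The labels are $y^\mu=y(x^\mu)$, where $y$ equals the basis vector $e_a$ on region $a$ of a partition of that ball. The union $\Gamma$ of the boundaries between regions lies in finitely many compact smooth hypersurfaces, which may have boundary. Outside a closed set of zero area, $\Gamma$ locally coincides with one of them and separates two classes. Such points are called *regular*, and $\Gamma_{ab}$ is the set of regular points separating $a$ from $b$.

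Corners and junctions of several classes are allowed. We let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$ and everything else fixed. We set

$$\tau=\alpha/T,\qquad d=m+1,\qquad s=\frac{m+3}{2},\qquad h=N^{-1/(m+3)}.$$

*Surface tension of a decision boundary—* At a regular point $p$, let $\nu$ be the unit normal and $\kappa$ the absolute value of the Gauss curvature. Let $\varsigma$ be the number of positive principal curvatures minus the number of negative ones. Where $\rho\kappa>0$, define

$$L=\sqrt{1+(\nu\cdot p)^2},\qquad z=\frac{|\mathbb S^m|\,L^{m+1}\,\tau\rho}{\kappa},\qquad \ell=L\left(\frac{|\mathbb S^m|}{2(2\pi)^{m-1}\tau\rho}\right)^{\frac1{m+3}}. \tag{1}$$

The Gaussian prior enters through

$$\Phi(u)=(1-|u|^2)^{-d/2}-1\ \text{ for }|u|<1,\qquad \Phi(u)=+\infty\ \text{ otherwise}.$$

Let $\mathcal M_q$ be the Fourier multiplier $|\xi|^q e^{-i\pi\varsigma\,\mathrm{sgn}(\xi)/4}$ on the real line. Let $\mathcal C$ be the space of $(m+3)$-th derivatives of real, smooth, compactly supported functions. We define

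$$\Psi_\varsigma(z)=\sup_{R\in\mathcal C}\left\{\int_0^\infty R-\frac12\int_{\mathbb R}R^2-\frac1z\int_{\mathbb R}\Phi\big(\sqrt z\,\mathcal M_{-s}R\big)\right\},\qquad \gamma=2\tau\rho\,\ell\,\Psi_\varsigma(z). \tag{2}$$

We call $\gamma$ the *surface tension*, and we set $\gamma=0$ where $\rho\kappa=0$. The function $\Psi_\varsigma=\Psi_{-\varsigma}$ is positive, continuous and strictly decreasing. Its limits are

$$\Psi_\varsigma(0^+)=\Psi^0:=\frac{(m+1)^{-1/(m+3)}}{2(m+3)\sin\frac{\pi}{m+3}},\qquad z^{\frac1{m+3}}\,\Psi_\varsigma(z)\uparrow\Psi_\varsigma^\infty\in(0,\infty)\quad(z\to\infty). \tag{3}$$

These definitions have a simple informal reading. The prediction switches class across a layer of thickness of order $h$. Above an area element $dS$, this layer holds about $P\rho h\,dS$ examples. The units that can sharpen it have kinks nearly tangent to the boundary, and there are about $N\kappa h\,dS$ of them. Thus $z$ is a *local load*: the number of examples per useful unit, divided by the temperature.

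*Readout overlaps form a Laplacian on the class adjacency graph—* Define the free energy of the interface between two classes by

$$W_{ab}=\int_{\Gamma_{ab}}\gamma\,dS .$$

**Theorem 1.** *Under (A1) and (A2), for every $\alpha>0$ and $T>0$, the following limits hold in probability over the training set:*

$$\frac{F}{N^{(m+2)/(m+3)}}\longrightarrow\sum_{a<b}W_{ab}, \tag{4}$$

$$\left\langle\Big\|\frac{vv^\top-N\mathbb 1}{N^{(m+2)/(m+3)}}-\frac1{m+3}\sum_{a<b}W_{ab}\,(e_a-e_b)(e_a-e_b)^\top\Big\|\right\rangle\longrightarrow0. \tag{5}$$

For $a\ne b$, a typical posterior sample therefore satisfies

$$v_a\cdot v_b=-\frac{W_{ab}+o(1)}{m+3}\,N^{\frac{m+2}{m+3}}. \tag{6}$$

This answers the opening question. At this order, two readouts anticorrelate exactly when their classes share a piece of boundary, of positive area, on which the data density and the Gauss curvature are nonzero. Third classes have no influence. Classes that do not touch have no overlap at this order, however close they are. Neither do classes separated by hyperplanes or cylinders.

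The theorem also gives a sum rule that does not involve $\gamma$:

$$F=-(m+3)\sum_{a<b}v_a\cdot v_b+o\big(N^{\frac{m+2}{m+3}}\big). \tag{7}$$

Whenever some $W_{ab}>0$, the leading term of the log-evidence can thus be read from the last layer of a single posterior sample.

*Kernel shape renormalization misses the curvature of the boundary—* Let $K$ be the infinite-width kernel matrix of our network on the training inputs, and let $\mathbf y$ be the vector of all labels. The effective action of Refs. [5,7] is

$$S(Q)=\operatorname{Tr}Q-\log\det Q+\frac1N\Big[\mathbf y^\top(T+Q\otimes K)^{-1}\mathbf y+\log\det(\mathbb 1+\beta\,Q\otimes K)\Big],$$

and its minimizer $Q^*$ over positive definite matrices is the prediction for $\langle vv^\top\rangle/N$. Ref. [7] states this action for odd activations and does not claim it in fixed dimension. Theorem 1 lets us determine how much of it survives here.

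**Theorem 2.** *Assume (A1), (A2), and $\kappa>0$ at almost every point of $\Gamma$ where $\rho>0$. Then any minimizer satisfies, in probability,*

$$\frac{N(Q^*-\mathbb 1)}{N^{(m+2)/(m+3)}}\longrightarrow\frac1{m+3}\sum_{a<b}W^0_{ab}\,(e_a-e_b)(e_a-e_b)^\top,\qquad W^0_{ab}=\int_{\Gamma_{ab}}2\tau\rho\,\ell\,\Psi^0\,dS. \tag{8}$$

*If $W^0_{ab}>0$, then $0<W_{ab}<W^0_{ab}$ for every $\tau>0$. In that case $W_{ab}/W_{ab}^0\to1$ as $\tau\to0$, while as $\tau\to\infty$*

$$W_{ab}\sim\frac{2\,\tau^{\frac{m+1}{m+3}}}{\big(2(2\pi)^{m-1}\big)^{\frac1{m+3}}}\int_{\Gamma_{ab}}\Psi^\infty_\varsigma\,\big(\rho^{m+1}L^2\kappa\big)^{\frac1{m+3}}\,dS. \tag{9}$$

The prediction $W^0_{ab}$ is $\tau^{(m+2)/(m+3)}$ times a weighted *area* of the boundary. It has the correct signs and power of $N$, and it is exact in the limit of small load. At high load, the network instead measures an integral of $\kappa^{1/(m+3)}$, and the prediction is too large by a factor of order $\tau^{1/(m+3)}$. In the proof, the difference comes entirely from replacing $\Phi$ by its quadratic part.

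*Discussion—* In fixed dimension, the anticorrelation of two readout vectors is a fixed fraction of the free energy of the interface between their classes. The dependence on curvature is an effect of feature learning. The Legendre transform of $\Phi$ is quadratic near zero and linear at infinity, so the local load interpolates between the kernel norm and the variation norm of a shallow network [14,15].

The result has limitations. The normalized overlaps $v_a\cdot v_b/N$ tend to zero, although only as $N^{-1/(m+3)}$ when $W_{ab}>0$. We prove no rate of convergence and report no simulations, so we do not claim to predict the CIFAR10 values of Ref. [7]. When $W_{ab}=0$, we do not determine the order of the overlap. Noisy labels and smooth activations remain open.

---

# Supplemental Material

Sections I and II bound $F$ from both sides by explicit functionals. Sections III–V show that the bounds match on thin layers around $\Gamma$, following the usual scheme for sharp-interface limits [16]. Section VI treats the effective action.

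Constants $C$ depend only on $m$, $D$, $\alpha$, $T$, $\rho$ and the partition. The symbols $O$ and $o$ refer to $N\to\infty$ and may also depend on the chosen test functions. Their versions in probability are $O_{\mathbb P}$ and $o_{\mathbb P}$. We use $\hat\phi(k)=\int\phi(x)e^{-ik\cdot x}dx$. Note that $h^{-s}=\sqrt N$ and $Nh=h^{-(m+2)}$.

We write $\mathbb E_X$ for the average over inputs, $\mathbb E_\omega$ for the uniform average over $\omega\in\mathbb S^m$, and $\sigma_\omega(x)=\sigma(\omega\cdot\tilde x)$. For a standard Gaussian vector $\mathsf w\in\mathbb R^d$,

$$\mathbb E\,e^{|\mathsf w|^2|u|^2/2}=1+\Phi(u). \tag{S1}$$

The Hessian of $\Phi$ is at least $d\,\mathbb 1$, and $\nabla\Phi$ maps the open unit ball bijectively onto $\mathbb R^D$. Hence the Legendre transform $\Phi^*\ge0$ vanishes at $0$, and its gradient is bounded by $1$ and is $1/d$-Lipschitz. It follows that $|\nabla\Phi^*|^2\le2\Phi^*/d$, and so

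$$\Phi^*\ \text{ and }\ \sqrt{\Phi^*}\ \text{ are both 1-Lipschitz.} \tag{S2}$$

## I. Lower bound on the free energy and control of the overlaps

Let $Y\in\mathbb R^{P\times D}$ be the label matrix. For $r\in\mathbb R^{P\times D}$ with rows $r_\mu$, define

$$u_r(\omega)=\frac1{\sqrt N}\sum_\mu r_\mu\sigma_\omega(x^\mu),\qquad \mathcal D(r)=\operatorname{Tr}r^\top Y-\frac T2\|r\|^2-N\,\mathbb E_\omega\Phi(u_r).$$

The first lemma says that any $r$ for which $\mathcal D(r)$ is close to $F$ determines the overlaps.

**Lemma 1.** *For every training set and every $r$, the gap $\mathcal G=F-\mathcal D(r)$ is nonnegative, and*

$$\big\langle\|vv^\top-N\mathbb 1-(r^\top Y-T\,r^\top r)\|\big\rangle\le C\big(\mathcal G+\sqrt{\mathcal GF}+\sqrt F+\sqrt N\big).$$

*Proof.* Given $w$, with rows $w_i$, set

$$\hat K_{\mu\nu}=\frac1N\sum_i\sigma(w_i\cdot\tilde x^\mu)\,\sigma(w_i\cdot\tilde x^\nu),\qquad \mathcal V=\log\det(\mathbb 1+\beta\hat K),$$

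$$r^*=(T+\hat K)^{-1}Y,\qquad \|r\|_w^2=\operatorname{Tr}r^\top(T+\hat K)r.$$

Integrating out $v$ gives

$$e^{-F}=\mathbb E_w\exp\Big(-\tfrac12\|r^*\|_w^2-\tfrac D2\mathcal V\Big). \tag{S3}$$

We have $\|r-r^*\|_w^2-\|r^*\|_w^2=\|r\|_w^2-2\operatorname{Tr}r^\top Y$ and $\operatorname{Tr}r^\top\hat Kr=\sum_i|w_i|^2|u_r(w_i/|w_i|)|^2$. By (S1),

$$\big\langle e^{\frac12\|r-r^*\|_w^2+\frac D2\mathcal V}\big\rangle=e^{F-\operatorname{Tr}r^\top Y+\frac T2\|r\|^2}\big(1+\mathbb E_\omega\Phi(u_r)\big)^N\le e^{\mathcal G}.$$

Jensen's inequality, applied for this $r$ and for $r=0$, yields

$$\langle\|r-r^*\|_w^2\rangle+D\langle\mathcal V\rangle\le2\mathcal G,\qquad\langle\|r^*\|_w^2\rangle\le2F. \tag{S4}$$

Conditionally on $w$, the rows of $v$ are independent Gaussian vectors. Their common covariance is at most $\mathbb 1$, and its trace $N-\operatorname{Tr}\hat K(T+\hat K)^{-1}$ lies in $[N-\mathcal V,N]$. The conditional mean $\bar v$ satisfies

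$$\bar v\bar v^\top=r^{*\top}\hat Kr^*=r^{*\top}Y-T\,r^{*\top}r^*,\qquad\|\bar v\|\le\|r^*\|_w.$$

The conditional expectation of $\|vv^\top-N\mathbb 1-\bar v\bar v^\top\|$ is therefore at most $C(\mathcal V+\|r^*\|_w+\sqrt N)$. Since $Y=(T+\hat K)r^*$, the Cauchy–Schwarz inequality also gives

$$\|r^{*\top}\hat Kr^*-(r^\top Y-T\,r^\top r)\|\le3\|r-r^*\|_w\|r^*\|_w+\|r-r^*\|_w^2. \tag{S5}$$

Averaging both estimates and using (S4) proves the lemma. ∎

## II. Upper bound on the free energy

Plain Monte Carlo errors, over either examples or hidden units, would contribute at the order $Nh$ that we want to compute. We remove them by a stratified correction, in the spirit of Ref. [17].

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent with law $\pi$. Let $g\in L^2(\pi;\mathbb R^D)$ vanish outside disjoint cells $E_j$, each of mass at least $\pi_0$. Put*

$$\Delta_j=\sum_{X_i\in E_j}g(X_i)-n\int_{E_j}g\,d\pi,\qquad c_i=-\frac{\Delta_j}{n\,\pi(E_j)}\ \text{ if }X_i\in E_j,$$

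*and $c_i=0$ otherwise. Then $|c_i|^2\le(n\pi_0)^{-2}\sum_j|\Delta_j|^2$ and $\mathbb E\sum_j|\Delta_j|^2\le n\|g\|_2^2$. If a bounded function $k$ oscillates by at most $\delta$ on each cell, then*

$$\mathbb E\Big|\sum_i\big(g(X_i)+c_i\big)k(X_i)-n\int gk\,d\pi\Big|^2\le\big(2n\delta^2+C\pi_0^{-3}\|k\|_\infty^2\big)\|g\|_2^2. \tag{S6}$$

*Proof.* The first two bounds follow directly from the definitions. Let $\bar k$ equal the mean of $k$ on each cell. The quantity in (S6) is the centered version of $\sum_i g(X_i)(k-\bar k)(X_i)$, minus

$$\sum_j\frac{\Delta_j}{n\,\pi(E_j)}\sum_i\Big((1_{E_j}k)(X_i)-\int_{E_j}k\,d\pi\Big).$$

The centered sum has second moment at most $n\delta^2\|g\|_2^2$. For centered, independent, identically distributed pairs $(\xi_i,\xi_i')$, expanding the product gives

$$\mathbb E\,\Big|\sum_i\xi_i\Big|^2\Big(\sum_i\xi'_i\Big)^2\le3n^2\,\|\xi_1'\|_\infty^2\,\mathbb E|\xi_1|^2.$$

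Apply this to each $j$, and use Cauchy–Schwarz over the at most $1/\pi_0$ cells. ∎

We always use cells of diameter $O(1/\log N)$, with $1/\pi_0=O(\log^mN)$ and $k$ Lipschitz. The right side of (S6) is then $o(N)\|g\|_2^2$.

**Lemma 3.** *Let $A=A_N:\mathbb S^m\to\mathbb R^D$ be deterministic, and put $f_A=\sqrt N\,\mathbb E_\omega[A\sigma_\omega]$. If $\mathbb E_\omega|A|^2$ and $\int\rho\,|y-f_A|^2$ are both $O(h)$, then*

$$\mathbb E_XF\le N\,\mathbb E_\omega\Phi^*(A)+\frac{\beta P}2\int\rho\,|y-f_A|^2+o(Nh).$$

*Proof.* We use a tilted single-unit law, as in adaptive-kernel theories [8–10]. Define $u$ by $\nabla\Phi(u)=A$, that is, $A=d(1-|u|^2)^{-d/2-1}u$. Since $\Phi(u)\le u\cdot A\le|A|^2/d$, the number $\mathcal Z=1+\mathbb E_\omega\Phi(u)$ is $1+O(h)$.

Write $\mathsf w=|\mathsf w|\omega$. Let $\pi$ have density $\mathcal Z^{-1}e^{|\mathsf w|^2|u(\omega)|^2/2}$ relative to the prior of one unit, and let $\mathrm{KL}$ be its relative entropy. Jensen's inequality in (S3) gives

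$$F\le N\,\mathrm{KL}+\mathbb E_{\pi^{\otimes N}}\Big[\tfrac12\|r^*\|_w^2+\tfrac D2\mathcal V\Big],\qquad \tfrac12\|r^*\|_w^2=\min_v\Big(\tfrac12\|v\|^2+\beta\mathcal L\Big). \tag{S7}$$

*Trial readouts.* Put $\mathsf v(\mathsf w)=\mathcal Z|\mathsf w|u(\omega)$ and $g=|\mathsf w|\mathsf v$. The radial integrals are derivatives of (S1). They give

$$\int g\,\sigma_\omega(x)\,d\pi=\mathbb E_\omega[A\sigma_\omega(x)],\qquad\int(|g|^2+|\mathsf v|^2)\,d\pi=O(h),\qquad\int|\mathsf w|^2d\pi=O(1),$$

$$\mathrm{KL}+\frac12\int|\mathsf v|^2d\pi=\frac{\mathcal Z^{-1}+\mathcal Z}2\,\mathbb E_\omega[u\cdot A]-\log\mathcal Z=\mathbb E_\omega\Phi^*(A)+O(h^2). \tag{S8}$$

Apply Lemma 2 to the $w_i$, taking as cells the cones over a partition of $\mathbb S^m$ of the size fixed above. In (S7), choose column $i$ of $v$ to be $\mathsf v(w_i)+c_i/|w_i|$. By (S6), the resulting network satisfies $\mathbb E|f(x)-f_A(x)|^2=o(h)$ uniformly on the support of $\rho$. Its expected loss term is thus $\frac{\beta P}2\int\rho|y-f_A|^2+o(Nh)$.

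Under $\pi$, and given $\omega$, the variable $(1-|u|^2)|\mathsf w|^2$ is $\chi^2_d$. Since $d\ge3$, we get $\int|\mathsf w|^{-2}d\pi\le1$. Separating the contribution of $w_1$ to each $\Delta_j$ then gives $\mathbb E\big[|w_1|^{-2}\sum_j|\Delta_j|^2\big]=O(Nh)$. Hence

$$\mathbb E\sum_i\frac{|c_i|^2}{|w_i|^2}=O(h/\pi_0^2)=o(1).$$

The corrections therefore change $\mathbb E\|v\|^2$ by $o(Nh)$.

*Determinant.* By concavity, $\mathbb E\mathcal V\le\log\det(\mathbb 1+\beta\,\mathbb E\hat K)$. Replace $\omega$ by the nearest point of an $h$-net of $\mathbb S^m$. This changes $\sigma_\omega(x^\mu)$ by $O(h)$, so $\mathbb E\hat K\preceq K_1+K_2$ with both terms positive semidefinite. Here $K_1$ has rank $O(h^{-m})$ and trace $O(P)$, while $\operatorname{Tr}K_2=O(Ph^2)$. Therefore

$$\log\det(\mathbb 1+\beta\,\mathbb E\hat K)\le\log\det(\mathbb 1+\beta K_1)+\beta\operatorname{Tr}K_2=O(h^{-m}\log N+Nh^2)=o(Nh). \tag{S9}$$

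Inserting these estimates and (S8) into (S7) proves the lemma. ∎

## III. Analysis of the one-dimensional problem

Fix a regular point $p$ with $\rho\kappa>0$. Let $\Theta$ be the unit step function, and put

$$B=\frac{2\kappa}{|\mathbb S^m|\,L^{m+1}},\qquad\zeta=\frac{\tau(2\pi)^{(m-1)/2}}{L\sqrt\kappa}.$$

The product $B\zeta^2$ does not depend on $\kappa$, and it is bounded below on $\Gamma$. Define

$$\mathcal D_p(R)=\tau\int\Big(\sqrt2\,\Theta R-\frac{R^2}{2\rho}\Big)-B\int\Phi(\zeta\mathcal M_{-s}R),\qquad \mathcal O_p(R)=\tau\int\Big(\sqrt2\,\Theta R-\frac{R^2}{\rho}\Big).$$

Equation (1) reads $z=2\tau\rho/B$ and $\ell^{2s}=\tau/(B\zeta^2\rho)$. The substitution $R(t)\mapsto\sqrt2\rho\,R(t/\ell)$ therefore shows that $\sup_{\mathcal C}\mathcal D_p=\gamma$.

**Lemma 4.**

*(a) There are $R_n\in\mathcal C$ with $\|\zeta\mathcal M_{-s}R_n\|_\infty<1$, $\mathcal D_p(R_n)\to\gamma$ and $\mathcal O_p(R_n)\to\gamma/s$.*

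*(b) There is a function $U$ such that $\sqrt2\Theta-U$ and $\mathcal M_sU$ are in $L^2$, and*

$$\frac{\tau\rho}2\int(\sqrt2\,\Theta-U)^2+B\int\Phi^*\Big(\frac\tau{B\zeta}\mathcal M_sU\Big)=\gamma. \tag{S10}$$

Here $\mathcal M_s\Theta$ is defined using $\hat\Theta(\xi)=1/(i\xi)$ for $\xi\ne0$.

*Proof.* Let $\mathcal H$ be the Hilbert space of real $R$ with $\int(1+|\xi|^{-2s})|\hat R|^2<\infty$. The map $\mathcal M_{-s}$ is an isomorphism from $\mathcal H$ onto the Sobolev space $H^s$. The functional $\int\Theta R$ extends continuously from $\mathcal C$ to $\mathcal H$, because $\int\xi^{-2}(1+|\xi|^{-2s})^{-1}d\xi<\infty$.

The space $\mathcal C$ is dense in $\mathcal H$. Indeed, functions with $\hat R\in C_c^\infty(\mathbb R\setminus\{0\})$ are dense. Each is the $(m+3)$-th derivative of a Schwartz function, which can be smoothly truncated.

On $\mathcal H$, the functional $\mathcal D_p$ is strongly concave, and it is upper semicontinuous by Fatou's lemma. It thus has a maximizer $R_*$. Since $s>3/2$, the function $u_*=\zeta\mathcal M_{-s}R_*$ is Lipschitz and vanishes at infinity. As $d/2\ge1$, finiteness of $\int\Phi(u_*)$ then forces $\|u_*\|_\infty<1$. Hence $\mathcal D_p$ is continuously differentiable near $R_*$, and $\mathcal D_p(R_*)=\gamma$ by density.

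Set $U=\sqrt2\Theta-R_*/\rho$. The Euler–Lagrange equation, and its pairing with $R_*$, are

$$\frac\tau{B\zeta}\mathcal M_sU=\Phi'(u_*),\qquad\mathcal O_p(R_*)=B\int u_*\Phi'(u_*).$$

Together with $\Phi^*(\Phi'(u))=u\Phi'(u)-\Phi(u)$, these give (b).

For (a), dilate the maximizer:

$$\mathcal D_p\big(R_*(\cdot/\lambda)\big)=\lambda\Big[\tau\int\Big(\sqrt2\,\Theta R_*-\frac{R_*^2}{2\rho}\Big)-B\int\Phi(\lambda^su_*)\Big].$$

The derivative at $\lambda=1$ vanishes, so $\gamma=s\,\mathcal O_p(R_*)$. Any sequence in $\mathcal C$ converging to $R_*$ eventually has the required properties. ∎

*Properties of $\Psi_\varsigma$.* The map $R(t)\mapsto-R(-t)$ shows that $\Psi_\varsigma=\Psi_{-\varsigma}$. A small multiple of any $R\in\mathcal C$ with $\int\Theta R>0$ shows that $\Psi_\varsigma>0$.

For $0<|u|<z^{-1/2}$, the quantity $\Phi(\sqrt z\,u)/z$ increases strictly with $z$, starting from $d|u|^2/2$. Since the maximum is attained at a nonzero element of $\mathcal H$, $\Psi_\varsigma$ is strictly decreasing. Its limit at zero is the value of the quadratic problem,

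$$\frac1{4\pi}\int_{\mathbb R}\frac{d\xi}{\xi^2(1+d|\xi|^{-2s})}=\Psi^0.$$

In particular, $\gamma$ is bounded on $\Gamma$.

A dilation gives

$$z^{1/(2s)}\Psi_\varsigma(z)=\sup_{R\in\mathcal C}\Big\{\int\Theta R-\frac12\int R^2-\frac1z\int\Phi(\mathcal M_{-s}R)\Big\},$$

which increases with $z$. The two monotonicities together imply continuity.

To bound the last supremum, let $\Theta_1$ be a smooth function equal to $\Theta$ outside a bounded interval. Then $\mathcal M_s\Theta_1$ is smooth and $O(|t|^{-s})$, hence integrable. Whenever $\|\mathcal M_{-s}R\|_\infty\le1$, Plancherel's identity gives

$$\int\Theta R\le\|\Theta-\Theta_1\|_2\|R\|_2+\|\mathcal M_s\Theta_1\|_1 .$$

The supremum is therefore bounded uniformly in $z$. This proves Eq. (3).

*Other priors.* In the normalization of Ref. [7], with prior precisions $\lambda_0,\lambda_1$, the network equals $c=(d\lambda_0\lambda_1)^{-1/2}$ times ours. This amounts to replacing $\beta$ by $c^2\beta$ and the label jump $\sqrt2$ by $\sqrt2/c$ throughout. Theorem 1 then holds for $\lambda_1vv^\top$, with $z$ unchanged and $\ell$ multiplied by $(d\lambda_0\lambda_1)^{1/(m+3)}$.

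## IV. Computation of the cost of a boundary layer

### A. Representation by hidden units

We use the Radon representation of ReLU networks [15]. Write $\omega=(\theta,-\eta)/\sqrt{1+\eta^2}$, with $\theta\in\mathbb S^{m-1}$ and $\eta\in\mathbb R$. Then

$$\mathbb E_\omega[\,\cdot\,]=\frac1{|\mathbb S^m|}\iint\frac{(\,\cdot\,)\,d\theta\,d\eta}{(1+\eta^2)^{d/2}},\qquad\sigma_\omega(x)=\frac{(\theta\cdot x-\eta)_+}{\sqrt{1+\eta^2}}.$$

For smooth $\phi$ supported in the ball of radius $\eta_0$, define

$$\mathcal T_q\phi(\theta,\eta)=\frac1{2\pi}\int|\lambda|^q\hat\phi(\lambda\theta)e^{i\lambda\eta}d\lambda,\qquad A[\phi]=-\frac{|\mathbb S^m|\,h^s}{2(2\pi)^{m-1}}\,(1+\eta^2)^{\frac{m+2}2}\,\mathcal T_{m+1}\phi.$$

Fourier inversion in polar coordinates gives $\phi(x)=\frac12(2\pi)^{1-m}\int\mathcal T_{m-1}\phi(\theta,\theta\cdot x)\,d\theta$. For $q>0$, the inverse transform of $|\lambda|^q$ is a multiple of $|t|^{-q-1}$ away from the origin. We may therefore integrate $\partial_\eta^2\mathcal T_{m-1}\phi=-\mathcal T_{m+1}\phi$ twice from $-\infty$, which shows that $f_{A[\phi]}=\phi$. The same decay and Plancherel's identity give

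$$|A[\phi]|\le Ch^s\|\phi\|_1\ \text{ for }|\eta|\ge2\eta_0,\qquad\mathbb E_\omega|A[\phi]|^2\le Ch^{2s}\|\phi\|_{H^s}^2. \tag{S11}$$

If $\phi$ is orthogonal to affine functions, we also define

$$u[\phi]:=\tau\sqrt N\int\phi\,\sigma_\omega\,dx=-\tau h^{-s}(1+\eta^2)^{-1/2}\,\mathcal T_{-2}\phi.$$

The equality holds because $\int\phi\,(\theta\cdot x-\eta)_+dx$ is compactly supported in $\eta$ and has second derivative $\mathcal T_0\phi$.

A *patch* is a relatively compact piece of the regular part of $\Gamma\cap\{\rho>0\}$ that, after a rotation, is a graph $x_m=\psi(x')$ over a ball, with $|\nabla\psi|\le1$. If class $a$ lies above it and class $b$ below, put $\mathbf e=(e_a-e_b)/\sqrt2$ and let $\nu$ point upward. A *layer* on the patch is

$$\phi(x)=\mathbf e\,\chi(x')\,R\Big(\frac{x_m-\psi(x')}h\Big).$$

Here the profile $R\in C_c^\infty(\mathbb R)$ and the smooth, compactly supported cutoff $0\le\chi\le1$ do not depend on $N$. At a point $p$ of the patch,

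$$\phi(p+ht\nu)\to\mathbf e\,R_p(t),\qquad R_p(t):=\chi(p')\,R(t/\nu_m).$$

We set $R_p=0$ off the patch. Interpolation between integer orders gives $\|\phi\|_{H^s}^2=O(h^{1-2s})$. By (S11), every layer thus has $\mathbb E_\omega|A[\phi]|^2=O(h)$.

### B. Curved patches

A patch is *curved* if $\kappa>0$ on its closure and $\nu$ is injective there. A finite sum of layers on curved patches is *separated* if the cutoffs have disjoint supports in $\Gamma$, and no hyperplane is tangent at two different points of their union.

**Lemma 5.** *Let $\phi$ be a separated sum of layers. Then*

$$h^{-1}\mathbb E_\omega\Phi^*(A[\phi])\to\int_\Gamma B\int\Phi^*\Big(\frac\tau{B\zeta}\mathcal M_sR_p\Big)dt\,dS. \tag{S12}$$

*Suppose also that the profiles belong to $\mathcal C$ and that $\sup_p\|\zeta\mathcal M_{-s}R_p\|_\infty<1$. Then $\limsup\|u[\phi]\|_\infty<1$, $\mathbb E_\omega|u[\phi]|^2=O(h)$, and*

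$$h^{-1}\mathbb E_\omega\Phi(u[\phi])\to\int_\Gamma B\int\Phi(\zeta\mathcal M_{-s}R_p)\,dt\,dS. \tag{S13}$$

*Proof.* For one layer,

$$\hat\phi(\lambda\theta)=\mathbf e\,h\hat R(h\lambda\theta_m)\,I(\lambda\theta),\qquad I(k)=\int\chi(x')\,e^{-ik\cdot(x',\psi(x'))}dx'.$$

Since $\mathcal T_q\phi(-\theta,-\eta)=\mathcal T_q\phi(\theta,\eta)$, it suffices to treat $\theta_m\ge0$. The phase is stationary only at the point $p$ with $\nu(p)=\theta$, and there $\kappa=\theta_m^{m+1}|\det\psi''|$. The stationary phase theorem with parameters [18] gives, uniformly for $\theta_m\ge\frac12$,

$$I(\lambda\theta)=\frac{\chi(p')\,\theta_m}{\sqrt\kappa}\Big(\frac{2\pi}{|\lambda|}\Big)^{\frac{m-1}2}e^{-i\lambda\theta\cdot p-i\pi\varsigma\,\mathrm{sgn}(\lambda)/4}+O\big(|\lambda|^{-\frac{m+1}2}\big).$$

The main term is absent if there is no such $p$, and the estimate is trivial for $|\lambda|\le1$. For $\theta_m\le\frac12$ there is no stationary point, and $I(\lambda\theta)=O((1+|\lambda|)^{-k})$ for every $k$.

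Take $q=m+1$ with the upper sign below, or $q=-2$ with the lower sign, so that $q-\frac{m-1}2=\pm s$. In the second case $R\in\mathcal C$, hence $\hat R(\xi)=O(|\xi|^{2s})$. After multiplication by $h^{\pm s}|\lambda|^q$, the error in $\hat\phi$ is at most a constant times

$$h^2|h\lambda|^{\pm s-1}|\hat R(h\lambda\theta_m)|\quad(\theta_m\ge\tfrac12),\qquad h^{s+1}|\lambda|^{m+1}(1+|\lambda|)^{-k}\quad(\theta_m\le\tfrac12).$$

These bounds are $O(h)$ in $L^1(d\lambda)$ and $O(h^{3/2})$ in $L^2(d\lambda)$. Therefore

$$h^{\pm s}\,\mathcal T_q\phi(\theta,\eta)=\mathbf e\,\frac{(2\pi)^{(m-1)/2}}{\sqrt\kappa}\,(\mathcal M_{\pm s}R_p)\Big(\frac{\eta-\theta\cdot p}h\Big), \tag{S14}$$

up to an error that is $O(h)$ uniformly and $O(h^{3/2})$ in $L^2(d\theta\,d\eta)$.

The functions $\mathcal M_{\pm s}R_p$ form a compact family in $C_0\cap L^2$. We may thus replace $\sqrt{1+\eta^2}$ by $L(p)$ in all weights, using (S11) to discard $|\eta|\ge2\eta_0$ in the case of $A[\phi]$. The main terms of $u[\phi]$ and $A[\phi]$ become $-\mathbf e\,\zeta\mathcal M_{-s}R_p$ and $-\mathbf e\,\frac\tau{B\zeta}\mathcal M_sR_p$, evaluated at $t=(\eta-\theta\cdot p)/h$.

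For a separated sum, the centers $\theta\cdot p$ of different layers stay a fixed distance apart, by compactness. In the limit, the supremum is therefore the largest individual supremum, and the integrals add. The errors are negligible by (S2), and because $|\nabla\Phi(u)|=O(|u|)$ on compact subsets of the open unit ball.

Finally, $d\eta=h\,dt$ and $d\theta=\kappa\,dS$, and each point $p$ occurs for both $\theta=\pm\nu$. These factors produce the weight $B$. ∎

### C. Nearly flat patches

Where the curvature vanishes, a layer costs asymptotically nothing. We show this with an elongated version of the parabolic decomposition used in harmonic analysis [19].

**Lemma 6.** *Let $\Lambda\ge1$, and suppose that $|\psi''\mathbf n|\le\Lambda^{-2}$ on a patch, for a fixed unit vector $\mathbf n\in\mathbb R^{m-1}$. Then a layer on this patch satisfies*

$$\limsup h^{-1}\,\mathbb E_\omega|A[\phi]|\le C_R\,|\operatorname{supp}\chi|/\Lambda,$$

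*where $C_R$ depends on the profile but not on $\Lambda$, $\chi$ or the patch.*

*Proof.* Up to a constant multiple of $h^s$, $A[\phi]$ is the restriction to $\mathbb S^m$ of

$$\mathcal A\phi(\mathsf w',\mathsf w_0)=\int|\lambda|^{m+1}\hat\phi(\lambda\mathsf w')\,e^{-i\lambda\mathsf w_0}\,d\lambda,$$

which is homogeneous of degree $-(m+2)$. Consider an affine change of variables $(x,1)=J(\bar x,1)$, and write $\phi(x)=\bar\phi(\bar x)$. Then $\mathcal A\phi(\omega)=|\det J|\,\mathcal A\bar\phi(J^\top\omega)$. The map $\omega\mapsto J^\top\omega/|J^\top\omega|$ has Jacobian $|\det J|\,|J^\top\omega|^{-(m+1)}$. Hence

$$\mathbb E_\omega|A[\phi]|\le\|J^{-1}\|\;\mathbb E_\omega|A[\bar\phi]|. \tag{S15}$$

Split the layer by a smooth lattice partition of unity in $x'$. Use spacing $\Lambda\sqrt h$ along $\mathbf n$ and $\sqrt h$ in the orthogonal directions. There are at most $C(|\operatorname{supp}\chi|+o(1))\Lambda^{-1}h^{-(m-1)/2}$ nonzero pieces.

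In each piece, let $\bar x'$ be the displacement from its center in lattice units. Let $h\bar x_m$ be the height above the tangent plane at the center. Then $\|J^{-1}\|\le C/h$.

In these coordinates, the graph has second derivatives bounded by $C$, by the hypothesis on $\psi''\mathbf n$. Its higher derivatives, and all derivatives of $\chi$, tend to zero with $h$. For small $h$, each rescaled piece therefore has support radius and $H^s$ norm at most $C_R$. By (S11), applied in a ball of that radius, and by (S15), it contributes at most $C_Rh^{s-1}$. Summing over the pieces proves the lemma, since $s-1-\frac{m-1}2=1$. ∎

## V. Computation of the free energy and of the overlaps: proof of Theorem 1

Write $\mathcal F=\int_\Gamma\gamma\,dS$, and fix $\varepsilon\in(0,1)$.

### A. Choice of the cutoffs

Both bounds use the following construction. Let $\Gamma'$ be a compact set of regular points with $\rho>0$. Suppose that each point of $\Gamma'$ is assigned a profile and a patch around it, with $\nabla\psi=0$ at that point. Choose a finite subcover, and split $\Gamma'$ into disjoint measurable parts, each inside one patch. Approximate their indicator functions in $L^1$ by cutoffs with disjoint supports.

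The layers on curved patches can also be made separated. Parametrize two such patches by either normal direction, as $p_1(\theta)$ and $p_2(\theta)$, and let $\eta_j(\theta)=\theta\cdot p_j(\theta)$. Then $p_j=\eta_j\theta+\nabla\eta_j$, with the gradient taken on the sphere. If $\eta_1=\eta_2$ but $p_1\ne p_2$, it follows that $\nabla(\eta_1-\eta_2)\ne0$. Common tangent hyperplanes thus occur only on a compact subset of the supports with zero area. We make the cutoffs vanish on a small neighborhood of this set.

For the finitely many profiles chosen, the surface integrands below are Lipschitz in the value $\chi\in[0,1]$. Up to an arbitrarily small error, we may therefore evaluate them as if the cutoffs were the indicator functions.

### B. Lower bound

Choose $\Gamma'\subset\{\rho\kappa>0\}$ with $\int_{\Gamma\setminus\Gamma'}\gamma\,dS\le\varepsilon$. At each of its points, take a profile from Lemma 4(a). By continuity, the estimates of that lemma persist on a small curved patch. Section A then produces a separated sum $\phi$ that satisfies all hypotheses of Lemma 5, with

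$$\int_\Gamma\Big(|\mathcal D_p(R_p)-\gamma|+|\mathcal O_p(R_p)-\gamma/s|\Big)dS\le C\varepsilon. \tag{S16}$$

Both functionals are understood to be zero off the patches.

Apply Lemma 2 to the inputs, with $g=\beta\phi/\rho$. The cells are the cubes of a grid of side $1/\log N$ that meet the support of $\phi$. For large $N$, $\rho$ is bounded below on them. Set $r_\mu=g(x^\mu)+c_\mu$.

The function $g$ is bounded, $\|g\|_2^2=O(h)$, and $\sum_\mu|c_\mu|^2=o_{\mathbb P}(1)$. Chebyshev's inequality gives

$$r^\top Y=\beta P\int\phi\,y^\top dx+o_{\mathbb P}(Nh),\qquad T\,r^\top r=\beta P\int\frac{\phi\phi^\top}\rho\,dx+o_{\mathbb P}(Nh).$$

Across a patch, $y=e_b+\sqrt2\,\mathbf e\,\Theta$, and the constant $e_b$ drops out because $\int R=0$. Passing to normal coordinates, we obtain in probability

$$\frac{r^\top Y-T\,r^\top r}{Nh}\to\int_\Gamma\mathcal O_p(R_p)\,\mathbf e\mathbf e^\top dS. \tag{S17}$$

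Next we compare $u_r$ with $u[\phi]$. By (S6), $\mathbb E_\omega|u_r-u[\phi]|^2=o_{\mathbb P}(h)$. For a uniform bound, the symmetrization and contraction inequalities [20] give, for each component $g_a$,

$$\mathbb E_X\sup_\omega\Big|\sum_\mu(g_a\sigma_\omega)(x^\mu)-P\int g_a\sigma_\omega\,\rho\Big|\le4\Big(P\int g_a^2\,|\tilde x|^2\rho\Big)^{1/2}=O(\sqrt{Nh}).$$

With the bound on the $c_\mu$, this shows that $\|u_r-u[\phi]\|_\infty\to0$ in probability. Hence (S13) holds in probability with $u_r$ in place of $u[\phi]$. We conclude that

$$\frac{\mathcal D(r)}{Nh}\to\int_\Gamma\mathcal D_p(R_p)\,dS\ge\mathcal F-C\varepsilon\qquad\text{in probability.} \tag{S18}$$

### C. Upper bound

We first smooth the labels on a scale much larger than $h$, which is cheap, and then sharpen them with layers.

Fix $M\ge1$. Multiply $y$ by a smooth cutoff supported in the ball and equal to $1$ near the support of $\rho$. Convolve the product with a radial mollifier of radius $Mh$, and call the result $f_0$. At a regular point with $\rho>0$,

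$$f_0(p+ht\nu)\to e_b+\sqrt2\,\mathbf e\,\Theta_M(t),$$

where $\Theta_M=\Theta_1(\cdot/M)$ is a smoothed step.

The derivatives of $f_0$ of order $j$ are at most $C(Mh)^{-j}$ within distance $Mh$ of $\Gamma$, a set of volume at most $CMh$. They are bounded elsewhere. Interpolation, (S11) and scaling give, for small $h$,

$$\mathbb E_\omega|A[f_0]|^2\le CM^{1-2s}h,\qquad\|\mathcal M_s\Theta_M\|_2^2\le CM^{1-2s}. \tag{S19}$$

For a profile $G$, define the local loss and the local prior cost

$$\mathcal E_p(G)=\frac{\tau\rho}2\int\big(\sqrt2(\Theta-\Theta_M)-G\big)^2,\qquad\mathcal P_p(G)=B\int\Phi^*\Big(\frac\tau{B\zeta}\mathcal M_sG\Big).$$

Choose $\Gamma'$ so that it omits area at most $\varepsilon/M$ of $\Gamma\cap\{\rho>0\}$. Since $\mathcal E_p(0)\le CM$, the omitted part contributes at most $C\varepsilon$. We assign profiles to the points of $\Gamma'$ as follows.

*Points with $\kappa>0$.* Take $U$ from Lemma 4(b), and put $G=U-\sqrt2\Theta_M\in H^s$. By (S2), (S10), (S19) and the lower bound on $B\zeta^2$,

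$$\sqrt{\mathcal E_p(G)+\mathcal P_p(G)}\le\sqrt\gamma+CM^{1/2-s}.$$

Approximate $G$ in $H^s$ by a function in $C_c^\infty$. On a small curved patch we then have $\mathcal E_p+\mathcal P_p\le\gamma+CM^{1/2-s}+\varepsilon$.

*Points with $\kappa=0$.* Use one profile $G_0\in C_c^\infty$ for all of them, close enough to $\sqrt2(\Theta-\Theta_M)$ in $L^2$ that $\mathcal E_p\le\varepsilon$ on small patches. Then choose $\Lambda$ with $C_{G_0}/\Lambda\le\varepsilon$. At such a point $\psi''$ has a null vector, so a small patch satisfies the hypothesis of Lemma 6.

Section A now gives a separated sum $\phi_c$ on the curved patches and a sum $\phi_f$ on the nearly flat ones. Let $G_p$ denote their profiles, and put $A=A[f_0+\phi_c+\phi_f]$. Then $\mathbb E_\omega|A|^2=O(h)$, and (S2) gives

$$\mathbb E_\omega\Phi^*(A)\le\Big(\sqrt{\mathbb E_\omega\Phi^*(A[\phi_c])}+\sqrt{\mathbb E_\omega|A[f_0]|^2}\Big)^2+\mathbb E_\omega|A[\phi_f]|.$$

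The three terms on the right are controlled by (S12), (S19) and Lemma 6.

On the support of $\rho$, the residual $y-f_A$ is bounded and vanishes outside an $O(h)$-neighborhood of $\Gamma$. Over compact sets of regular points, we use normal coordinates and dominated convergence. By (A2), the rest of $\Gamma$ has arbitrarily small area, so its neighborhood has volume at most an arbitrarily small multiple of $h$. Thus

$$\frac\tau{2h}\int\rho\,|y-f_A|^2\to\int_\Gamma\mathcal E_p(G_p)\,dS.$$

Lemma 3 yields $\limsup\mathbb E_XF/(Nh)\le\mathcal F+C(\varepsilon+M^{1/2-s})$. Letting $\varepsilon\to0$ and $M\to\infty$,

$$\limsup\frac{\mathbb E_XF}{Nh}\le\mathcal F. \tag{S20}$$

### D. Conclusion

We have $F\ge0$ and $F\ge\mathcal D(r)$. Since $\varepsilon$ in (S18) is arbitrary, the negative part of $F/(Nh)-\mathcal F$ tends to zero in expectation. By (S20), so does the positive part. This proves Eq. (4).

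For the matrix $r$ of Section B, the gap therefore satisfies $\mathcal G\le C\varepsilon Nh$ with probability tending to one. Combine Lemma 1 with (S16), (S17) and $\sqrt N=o(Nh)$. With probability tending to one,

$$\Big\langle\Big\|\frac{vv^\top-N\mathbb 1}{Nh}-\frac1s\int_\Gamma\gamma\,\mathbf e\mathbf e^\top dS\Big\|\Big\rangle\le C\sqrt\varepsilon.$$

On $\Gamma_{ab}$ we have $\mathbf e\mathbf e^\top/s=(e_a-e_b)(e_a-e_b)^\top/(m+3)$. This proves Eq. (5). ∎

## VI. Computation of the saddle point of the effective action: proof of Theorem 2

Let $\Phi_0(u)=d|u|^2/2$, and let $\mathcal D_0$ be $\mathcal D$ with $\Phi_0$ in place of $\Phi$. The infinite-width kernel is the prior mean of $\hat K$, so $\operatorname{Tr}r^\top Kr=2N\,\mathbb E_\omega\Phi_0(u_r)$. Put $r^0=(T+K)^{-1}Y$ and $F_0=\frac12\operatorname{Tr}Y^\top r^0$. Completing the square gives

$$F_0-\mathcal D_0(r)=\tfrac12\operatorname{Tr}\,(r-r^0)^\top(T+K)(r-r^0).$$

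Since $\sum_\mu r_\mu\cdot f_A(x^\mu)=N\,\mathbb E_\omega[A\cdot u_r]$, Young's inequality gives

$$F_0=\max_r\mathcal D_0(r)\le N\,\mathbb E_\omega\Phi_0^*(A)+\frac\beta2\sum_\mu|y^\mu-f_A(x^\mu)|^2.$$

These two relations, together with (S5) for $K$, replace Lemmas 1 and 3.

Lemmas 4 and 5 hold for $\Phi_0$ with the same proofs. No constraint on the supremum norm is needed, and $\Psi^0$ replaces $\Psi_\varsigma(z)$. The function $\sqrt{\Phi_0^*}$ is still 1-Lipschitz. The Lipschitz property of $\Phi^*$ itself was needed only for nearly flat patches. We do not need those here, because $\kappa>0$ almost everywhere. Section V therefore gives, in probability,

$$\frac{F_0}{Nh}\to\sum_{a<b}W_{ab}^0,\qquad\frac{r^{0\top}Kr^0}{Nh}\to\frac1{m+3}\sum_{a<b}W^0_{ab}\,(e_a-e_b)(e_a-e_b)^\top. \tag{S21}$$

By (S9), applied to the prior, $\log\det(\mathbb 1+\beta K)=o(Nh)$. The data terms of $S$ are nonnegative, so a minimizer exists and satisfies

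$$\operatorname{Tr}Q^*-\log\det Q^*-D\le S(\mathbb 1)-D=O_{\mathbb P}(h).$$

Thus $Q^*\to\mathbb 1$ in probability.

Let $k_j$ be the eigenvalues of $K$, and let $y_j\in\mathbb R^D$ be the components of $Y$ along its eigenvectors. The saddle-point equation is

$$\mathbb 1-(Q^*)^{-1}=\frac1N\sum_j\Big[k_j(T+k_jQ^*)^{-1}y_jy_j^\top(T+k_jQ^*)^{-1}-k_j(T+k_jQ^*)^{-1}\Big].$$

Uniformly in $k\ge0$, we have $(T+kQ^*)^{-1}=(T+k)^{-1}(\mathbb 1+o_{\mathbb P}(1))$. Moreover, $\sum_jk_j/(T+k_j)\le\log\det(\mathbb 1+\beta K)=o(Nh)$. Hence

$$\mathbb 1-(Q^*)^{-1}=\frac1N\,r^{0\top}Kr^0+o_{\mathbb P}(h).$$

The right side is $O_{\mathbb P}(h)$, so the same expansion holds for $Q^*-\mathbb 1$. With (S21), this proves Eq. (8).

The inequalities $0<W_{ab}<W^0_{ab}$ follow from $0<\Psi_\varsigma(z)<\Psi^0$. Since $z$ is proportional to $\tau$, the limit $\tau\to0$ follows from Eq. (3) by monotone convergence. Finally, Eq. (1) gives

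$$\gamma=2\tau\rho\left(\frac{\kappa L^2}{2(2\pi)^{m-1}\tau^2\rho^2}\right)^{\frac1{m+3}}z^{\frac1{m+3}}\,\Psi_\varsigma(z),$$

and monotone convergence as $\tau\to\infty$ yields Eq. (9). ∎
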